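# Optimal Sparsification of Ultrametric Matrices: Sharp Bounds for Every Tree Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strictly ultrametric matrices are covariance matrices of weighted rooted binary trees, and they are usually dense. Gorman and Lladser sparsified them with the Haar-like wavelets of the tree, a basis that does not depend on the branch lengths. For a tree with $n$ leaves and generic branch lengths, their basis leaves order $n^{3/2}$ non-zero entries on average when the tree is uniformly random, and $n^2$ in the worst case. We determine, for every tree, the best that a real orthonormal basis chosen from the topology alone can do. For generic branch lengths, the least possible number of non-zero entries is
$$2\sum_{x\text{ leaf}}\log_2\big(\sqrt n+\operatorname{depth}(x)\big)+O(n\log\log n).$$
The optimum is therefore asymptotic to $n\log_2 n$ for perfect trees and, with high probability, for uniformly random ones. It is asymptotic to $2n\log_2 n$ for the worst trees. The upper bound holds for all branch lengths and comes from an explicit wavelet basis, in which the matrix can be computed from the tree in $O(n\log^2 n)$ operations. The results also cover multifurcating trees.

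## 1. Introduction

Ultrametric matrices arise in potential theory, in the study of Markov chains, and as models for the covariance of a trait across related organisms [5, 7]. In the last setting they may have hundreds of thousands of rows and very few zeros. An orthogonal change of basis that makes such a matrix sparse preserves its spectrum and puts it within reach of sparse linear algebra.

**Definition 1.1.** A symmetric matrix $S\in\mathbb R^{n\times n}$ with non-negative entries is *strictly ultrametric* if $S(i,j)\ge\min\{S(i,k),S(k,j)\}$ for all $i,j,k$, and each diagonal entry is positive and exceeds the other entries of its row.

These matrices are encoded by trees. We call a rooted tree *planted* if its root has one child and every other node that is not a leaf has at least two. When that number is always two, it is an *out-rooted bifurcating tree*, or ORB-tree [7]. Let $\delta_e$ be the indicator vector of the leaves below an edge $e$. The *covariance matrix* of a planted tree $T$ with branch lengths $\ell$ is
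$$S=\sum_{e}\ell(e)\,\delta_e\delta_e'. \tag{1.1}$$
The strictly ultrametric matrices are exactly the covariance matrices of ORB-trees whose branch lengths are non-negative, and positive at the leaves [10, 7].

Gorman and Lladser [7] expressed $S$ in the Haar-like basis $\Phi$ of an ORB-tree, a construction due to Gavish, Nadler and Coifman [6]. Their main theorem [7, Theorem 3.4] says that the fraction $\zeta$ of vanishing entries in $\Phi'S\Phi$ satisfies
$$\zeta\ge 1-\frac1n-\frac{2\,\mathrm{IPL}(T)}{n^2}, \tag{1.2}$$
where $n$ is the number of leaves and $\mathrm{IPL}(T)$ is the sum of the depths of the internal nodes. They deduced that $\zeta\to1$ for uniformly random trees, and observed that the bound is void for caterpillars. Svihla and Lladser [13] extended the theorem to $k$-regular trees, and remarked that worst-case multifurcating trees may be sparsified poorly.

An eigenbasis of course diagonalizes $S$, but it varies with $\ell$. The appeal of $\Phi$ is that it is read from the topology and serves all branch lengths at once. We find the optimal sparsity among bases with this property. Write $\lg=\log_2$ and
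$$\Lambda(T):=2\sum_{x\text{ leaf}}\lg\big(\sqrt n+\operatorname{depth}(x)\big).$$

**Theorem 1.2.** There is an absolute constant $C$ such that, for every planted tree $T$ with $n\ge4$ leaves, the following hold.

1. There is an orthogonal matrix $Q$, determined by the topology of $T$, such that $Q'SQ$ has at most $\Lambda(T)+Cn\lg\lg n$ non-zero entries for all branch lengths.
2. For every real orthogonal matrix $Q$, the matrix $Q'SQ$ has at least $\Lambda(T)-Cn\lg\lg n$ non-zero entries for all branch lengths outside a finite union of hyperplanes, which depends on $T$ and $Q$.

Since $n\lg n\le\Lambda(T)\le2n\lg(2n)$, the two bounds agree to first order for every tree. In particular, part 1 gives $\zeta\ge1-(2+o(1))\lg n/n$ with no assumption on the topology. The table compares leading terms for generic branch lengths.

| ORB-tree | Non-zero entries with $\Phi$ | Optimal number |
|---|---|---|
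| perfect | $2n\lg n$ | $n\lg n$ |
| uniformly random | $2\sqrt\pi\,n^{3/2}$ on average | $n\lg n$ with high probability |
| caterpillar | $n^2$ | $2n\lg n$ |

We use several earlier ideas. Sharpnack, Krishnamurthy and Singh [11] built Haar wavelets by cutting a tree recursively into balanced pieces, in order to sparsify vectors; Burchard [3] uses a similar recursion. Applied to matrices, this idea already gives the order $n\lg n$ (Proposition 2.6), though that bound misses the optimal leading term. Our construction rests on the heavy–light decomposition [12].

For the lower bound, the closest result we know is that of Cheon and Shader [4]: an orthogonal matrix with a column free of zeros has at least about $n\lg n$ non-zero entries. We count entries of $Q'SQ$ instead, and assume nothing about $Q$. The random-sign step in Lemma 4.3 is the argument behind the lemma of Hansel [8] and of Katona and Szemerédi [9]; see also [2].

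### 1.1. Paper organization

Section 2 turns the count of non-zero entries into a combinatorial problem and shows that (1.2) is exact for $\Phi$. Section 3 proves part 1 of Theorem 1.2 and gives a fast algorithm. Section 4 proves part 2. Section 5 applies the theorem to balanced, imbalanced and random trees, and closes with the microbial phylogeny studied in [7].

### 1.2. Paper notation and terminology

Throughout, $T$ is a planted tree with edge set $E$ and leaf set $L$, which excludes the root, and $n=|L|\ge4$. The *clade* $L(e)$ is the set of leaves below $e$. Any two clades are nested or disjoint, and distinct edges have distinct clades. The *root edge* has clade $L$, and the *pendant edge* of a leaf $x$ has clade $\{x\}$.

The depth of a node is the number of edges between it and the root. For a leaf $x$, it equals the number of clades containing $x$, so it is at most $n$. We set
$$h:=\lceil\lg n\rceil\ge2,\qquad m(x):=\sqrt n+\operatorname{depth}(x),\qquad \mathrm{EPL}(T):=\sum_{x\in L}\operatorname{depth}(x).$$
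Thus $\Lambda(T)=2\sum_x\lg m(x)$ and $\lg h=O(\lg\lg n)$.

Vectors are functions on $L$, a prime denotes transposition, and $\mathbf 1_J$ is the indicator of $J\subset L$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 2. Sparsity patterns and Haar-like bases

We first describe which entries can survive a change of basis.

**Definition 2.1.** Let $Q$ be a real orthogonal matrix with columns $q_1,\dots,q_n$. Column $j$ is *active* on an edge $e$ if $\langle q_j,\delta_e\rangle\ne0$, and $A_e$ is the set of such columns. Columns $j$ and $k$, possibly equal, *interact* if both are active on some edge; we then write $j\sim k$. Let $N(T,Q)$ be the number of ordered pairs that interact, and let $N^*(T):=\min_QN(T,Q)$.

Columns whose supports share a leaf interact through the pendant edge of that leaf. In particular, $N(T,Q)\ge n$.

**Lemma 2.2.** The matrix $Q'SQ$ has at most $N(T,Q)$ non-zero entries. Equality holds for all $\ell$ outside a finite union of hyperplanes.

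*Proof.* By (1.1),
$$(Q'SQ)(j,k)=\sum_{e\in E}\ell(e)\,\langle q_j,\delta_e\rangle\langle q_k,\delta_e\rangle. \tag{2.1}$$
This linear form in $\ell$ is non-zero exactly when $j\sim k$. ∎

Theorem 1.2 is thus the statement that $N^*(T)=\Lambda(T)+O(n\lg\lg n)$. All the bases we construct have the following form, adapted from [6].

**Definition 2.3.** A *splitting scheme* partitions $L$ into a family $\mathcal B$ of *blocks*, and then splits each block recursively into two non-empty parts until only singletons remain. Let $\mathcal J$ be the family of sets that get split. The *basis of the scheme* consists of the *scaling vectors* and *wavelets*
$$\chi_B:=\frac{\mathbf 1_B}{\sqrt{|B|}}\quad(B\in\mathcal B),\qquad \psi_J:=\sqrt{\frac{|J_0||J_1|}{|J|}}\left(\frac{\mathbf 1_{J_0}}{|J_0|}-\frac{\mathbf 1_{J_1}}{|J_1|}\right)\quad(J\in\mathcal J),$$
where $J_0$ and $J_1$ are the parts of $J$.

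These $n$ vectors are orthonormal (see the Appendix). Members of $\mathcal J$ are nested or disjoint, and each $J\in\mathcal J$ strictly contains $|J|-2$ others. Since $\psi_J$ sums to zero, it can be active on $e$ only if $\delta_e$ is not constant on $J$.

**Lemma 2.4.** Suppose a scheme has a single block, and wavelets with disjoint supports never interact. Then its basis $Q$ satisfies $N(T,Q)=2\sum_{J\in\mathcal J}|J|-n+2$.

*Proof.* Two basis vectors interact exactly when their supports meet. There are $n$ diagonal pairs, $2(n-1)$ pairs formed by the scaling vector and a wavelet, and $2\sum_J(|J|-2)$ pairs of distinct nested wavelets. Add these, using $|\mathcal J|=n-1$. ∎

The basis $\Phi$ of an ORB-tree comes from the scheme with one block that splits each clade into the clades of its two children. The next result shows that improving (1.2) requires a different basis.

**Proposition 2.5.** For an ORB-tree, $N(T,\Phi)=2\,\mathrm{EPL}(T)-3n+2=n+2\,\mathrm{IPL}(T)$. Hence (1.2) is an equality for generic branch lengths.

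*Proof.* If $\delta_e$ is not constant on a clade $J$, then $L(e)\subset J$. So Lemma 2.4 applies. Each leaf $x$ lies in $\operatorname{depth}(x)-1$ members of $\mathcal J$, which gives the first identity. The second follows from $\mathrm{EPL}(T)-\mathrm{IPL}(T)=2n-1$, which holds by induction on $n$. ∎

Balanced cutting, as in [11], gives a first bound for all trees. We record it because its constant is explicit.

**Proposition 2.6.** Every planted tree satisfies $N^*(T)\le2.18\,n\lg n$.

*Proof.* Resolving multifurcations only adds clades, so assume $T$ is an ORB-tree. We use one block.

To split a set $Y$ with $|Y|\ge2$, start at the root edge and move repeatedly to a child edge whose clade holds the most elements of $Y$. Stop at the first edge $e$ with $|Y\cap L(e)|\le2|Y|/3$. Then $|Y\cap L(e)|>|Y|/3$. Split $Y$ into $Y_0=Y\cap L(e)$ and $Y_1=Y\setminus L(e)$.

For any edge $f$, the vector $\delta_f$ is constant on $Y_1$ if $L(f)\subset L(e)$, and constant on $Y_0$ otherwise. Two disjoint members of $\mathcal J$ lie in different parts of some member, so their wavelets cannot both be active on $f$. Hence Lemma 2.4 applies. Concavity of the binary entropy gives
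$$|Y|\lg|Y|-|Y_0|\lg|Y_0|-|Y_1|\lg|Y_1|\ge(\lg3-\tfrac23)\,|Y|.$$
Summed over $Y\in\mathcal J$, the left side telescopes to $n\lg n$. Finally, $2/(\lg3-\frac23)<2.18$. ∎

## 3. Sparsification of covariance matrices of arbitrary trees

This section proves part 1 of Theorem 1.2.

**Theorem 3.1.** Every planted tree has a splitting scheme whose basis $Q$ satisfies $N(T,Q)\le\Lambda(T)+O(n\lg h)$.

It suffices to treat ORB-trees. Indeed, replace each node with $r\ge3$ children by a binary tree of height $\lceil\lg r\rceil\le h$, giving length zero to the new edges. The resulting ORB-tree $\tilde T$ has all the clades of $T$, so $N(T,Q)\le N(\tilde T,Q)$. Depths grow by a factor of at most $h$, so $\Lambda(\tilde T)\le\Lambda(T)+2n\lg h$. For the rest of the section, $T$ is an ORB-tree.

The construction departs from Proposition 2.6 in two ways. It uses many blocks, so that a leaf $x$ lies in about $\lg m(x)$ wavelets. It also splits most sets into exact halves, regardless of the clades. Some wavelets with disjoint supports then interact, and the main task is to show that few do.

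### 3.1. Ordering the leaves

Order the two children of each branching node so that the first has at least as many leaves as the second. Number the leaves $1,\dots,n$ from left to right. Write $(p,r]:=\{p+1,\dots,r\}$. We call the integers $0,\dots,n$ *cuts*, and say that a cut $c$ is *inside* $(p,r]$ if $p<c<r$. Each clade is an interval, $L(e)=(a_e,b_e]$.

For $1\le c<n$, consider the least common ancestor of the leaves $c$ and $c+1$. The clade of its first child ends at $c$. The clade of its second child has the form
$$C_c=(c,\,c+s(c)],$$
and we call it a *light clade*. Every second child arises from exactly one cut in this way.

**Lemma 3.2.**

- (a) If $a_e=c\ge1$, then $b_e\le c+s(c)$.
- (b) If $c\ne c'$, then $|c-c'|\ge\min\{s(c),s(c')\}$.
- (c) For $r\ge1$, each leaf lies in at most $1+\lg r$ light clades of size at most $r$.
- (d) $\sum_cs(c)\le nh$, $\ \sum_c\lceil\lg s(c)\rceil\le2n$, and the leaf $n$ has depth at most $h+1$.

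*Proof.* (a) The clade $L(e)$ contains $c+1$ but not $c$, so it lies in $C_c$.

(b) Say $c<c'$. If $c'\ge c+s(c)$, we are done. Otherwise $C_c$ contains the leaves $c'$ and $c'+1$, hence the whole clade of their least common ancestor. The first child of that ancestor has at least $s(c')$ leaves, all in $(c,c']$.

(c) If $C_{c'}\subsetneq C_c$, then $C_c$ also contains the sibling clade of $C_{c'}$, so $s(c)\ge2s(c')$.

(d) Light clades have size at most $n/2$. By (c), each leaf lies in at most $h$ of them, which gives the first bound. The third follows as well, because every clade containing the leaf $n$, other than $L$, is light.

For an integer $r\ge1$, the intervals $(c,c+r]$ with $s(c)\ge r$ are disjoint by (b), so there are at most $n/r$ of them. Hence
$$\sum_c\lceil\lg s(c)\rceil=\sum_{i\ge0}\#\{c:s(c)>2^i\}\le2n.\qquad∎$$

### 3.2. The basis

**Definition 3.3.** The *rebalanced scheme* of $T$ is defined by two rules.

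*Blocks.* Scan the leaves from left to right, adding each to the current block $B$. Close $B$ as soon as $|B|\ge h\min_{x\in B}m(x)$, or when the leaf $n$ has been added.

*Splits.* Let $J$ be an interval to be split. If some cut $c$ inside $J$ has $s(c)\ge h|J|$, split $J$ at $c$ and call $J$ *forced*. Otherwise, split $J$ into intervals of sizes $\lceil|J|/2\rceil$ and $\lfloor|J|/2\rfloor$.

By Lemma 3.2(b), at most one cut inside $J$ can force a split. Each cut is the splitting point of at most one member of $\mathcal J$. All blocks but the last have at least $h\sqrt n$ leaves, so
$$|\mathcal B|\le1+\sqrt n/h\le\sqrt n. \tag{3.1}$$
The *level* of $J\in\mathcal J$ is $\nu(J):=\lceil\lg|J|\rceil\in\{1,\dots,h\}$.

**Lemma 3.4.** Each leaf lies in at most two members of $\mathcal J$ of each level. Consequently, each cut is inside at most $2h$ members, and
$$\sum_{J\in\mathcal J}|J|\le2nh,\qquad\sum_{J\in\mathcal J}\nu(J)\le8n,\qquad\#\{J\in\mathcal J:|J|>h\}\le\frac{8n}h.$$

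*Proof.* Suppose $J$ is forced at $c$, and one of its parts $J'$ is forced at $c'$. Since $c$ is an endpoint of $J'$, we get $0<|c-c'|<|J'|\le\min\{s(c),s(c')\}$, contradicting Lemma 3.2(b). So forced splits are never consecutive.

Both parts of an unforced interval of level $i$ have size at most $2^{i-1}$. Along the chain of members containing a given leaf, the level therefore drops at least once in every two steps. This proves the first claim, and with it the bounds $2h$ and $2nh$.

Members of level $i$ have size greater than $2^{i-1}$ and total size at most $2n$, so there are at most $4n/2^i$ of them. The last two bounds follow by summing over $i$. ∎

The following estimate supplies the leading term.

**Lemma 3.5.** $\sum_{J\in\mathcal J}|J|\le\frac12\Lambda(T)+n\lg h+5n$.

*Proof.* By Lemma 3.2(d), the forced intervals have total size at most $\sum_cs(c)/h\le n$.

Each unforced split lowers the level, so a leaf $x$ in a block $B$ lies in at most $\lceil\lg|B|\rceil$ unforced intervals. Suppose $x$ is not the last leaf of $B$. The block was still open before its last leaf was added, so $|B|-1<h\,m(x)$. Hence $\lceil\lg|B|\rceil\le\lg m(x)+\lg h+2$.

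By (3.1), the last leaves of the blocks contribute at most $h|\mathcal B|\le h+\sqrt n\le2n$. ∎

### 3.3. Interactions between disjoint intervals

If $\psi_J$ is active on $e$, then $a_e$ or $b_e$ is inside $J$. In particular, at most $4h$ wavelets are active on any edge.

**Definition 3.6.** A *crossing pair* is a pair $(H,J)$ of disjoint members of $\mathcal J$ such that, for some edge $e$, the cut $a_e$ is inside $H$ and the cut $b_e$ is inside $J$. Let $X$ be the number of crossing pairs.

In a crossing pair, $H$ lies to the left of $J$. For $1\le a<n$, let $\mathcal R(a)$ be the set of $J=(p,r]\in\mathcal J$ such that $p\ge a$ and some clade $(a,b]$ has $b$ inside $J$. If $e$ witnesses a crossing pair $(H,J)$, then $J\in\mathcal R(a_e)$.

**Lemma 3.7.** $\sum_a|\mathcal R(a)|\le14n$.

*Proof.* Given $a$ and $J=(p,r]\in\mathcal R(a)$, take the smallest clade $(a,b]$ with $b$ inside $J$. If it is a single leaf, then $a\le p<a+1$, so $J$ determines $a$. There are at most $n$ such pairs $(a,J)$.

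Otherwise, the children of this clade are $(a,c]$ and $C_c=(c,b]$ for some $c$. By minimality, $c$ is not inside $J$, so $c\le p<b$. Thus the first leaf of $J$ lies in $C_c$, and the last leaf of $C_c$ lies in $J$. Since $c$ determines $a$, it suffices to count the pairs $(c,J)$ with these two properties.

For fixed $J$, Lemma 3.2(c) allows at most $1+\nu(J)$ cuts $c$ with $s(c)\le|J|$. By Lemma 3.4, this gives at most $9n$ pairs.

For fixed $c$, Lemma 3.4 allows at most $2\lceil\lg s(c)\rceil$ intervals $J$ with $|J|<s(c)$, since all of them contain the last leaf of $C_c$. By Lemma 3.2(d), this gives at most $4n$ pairs. ∎

**Lemma 3.8.** $X=O(n\lg h)$.

*Proof.* For each crossing pair $(H,J)$, fix a witness $e$ and put $a=a_e$.

*Pairs with $|H|\le h\,s(a)$.* Fix $a$. If $a$ is inside $H$ and $|H|\le s(a)/h$, then $H$ is forced at $a$, so there is at most one such $H$. The sizes in $(s(a)/h,\,h\,s(a)]$ span at most $2\lg h+2$ levels, and each level has at most two members with $a$ inside. So there are at most $4\lg h+5$ choices of $H$, and at most $|\mathcal R(a)|$ choices of $J$. By Lemma 3.7, the number of these pairs is at most $14n(4\lg h+5)$.

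*Pairs with $|H|>h\,s(a)$.* Fix $H$, noting that $|H|>h$. Let $r$ be its right endpoint, and put $u:=r+\lfloor|H|/h\rfloor$. By Lemma 3.2(a), $b_e\le a+s(a)\le u$. So the left endpoint of $J$ lies in $[r,u)$.

Either $J$ is split at one of the cuts $r+1,\dots,u$, or its splitting point exceeds $u$, in which case $u$ is inside $J$. This leaves at most $|H|/h+2h$ choices of $J$. By Lemma 3.4, the number of these pairs is at most
$$\sum_{H:\,|H|>h}\Big(\frac{|H|}h+2h\Big)\le2n+16n.\qquad∎$$

*Proof of Theorem 3.1.* Let $Q$ be the basis of the rebalanced scheme. We count the ordered interacting pairs by type.

*Two scaling vectors.* By (3.1), there are at most $n$ such pairs.

*Two wavelets.* Equal or nested supports account for at most $n+2\sum_J|J|$ pairs. Suppose two wavelets with disjoint supports are active on $e$. Each support has $a_e$ or $b_e$ inside it, and they cannot have the same cut inside. So they form a crossing pair, and this case accounts for at most $2X$ pairs.

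*A scaling vector and a wavelet.* Suppose $\chi_B$ and $\psi_J$ are active on $e$. At most $n$ pairs $(B,J)$ have $J\subset B$. In the other pairs, $J$ and $B$ are disjoint.

If $a_e$ or $b_e$ is inside $B$, then $B\in\mathcal J$, and $B$ and $J$ form a crossing pair in some order. This gives at most $2X$ pairs $(B,J)$.

If neither cut is inside $B$, then $B\subset L(e)$. A block is contained in at most $\min_{x\in B}\operatorname{depth}(x)$ clades. This minimum is at most $|B|/h$ for every block but the last, by Definition 3.3. For the last block it is at most $h+1$, by Lemma 3.2(d). Therefore
$$\#\{(B,e):B\subset L(e)\}\le\frac nh+h+1. \tag{3.2}$$
At most $4h$ wavelets are active on each edge, so this case gives at most $4n+4h(h+1)=O(n)$ pairs $(B,J)$.

Each pair $(B,J)$ is counted in both orders, so
$$N(T,Q)\le2\sum_{J\in\mathcal J}|J|+6X+O(n).$$
Lemmas 3.5 and 3.8 complete the proof. ∎

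### 3.4. Fast sparsification algorithm

The sparse matrix can be computed without forming $S$. We count arithmetic operations, square roots and comparisons at unit cost.

**Proposition 3.9.** The rebalanced scheme can be built in $O(n\lg n)$ operations. Afterwards, $Q$ and $Q'$ can be applied to a vector in $O(n)$ operations. Given the branch lengths, the non-zero entries of $Q'SQ$ can be listed in $O(n\lg^2n)$ operations.

*Proof.* The ordering, the depths, the sizes $s(c)$ and the blocks take linear time. Scanning each $J$ for a forcing cut takes $O(\sum_J|J|)=O(nh)$ operations. To apply $Q'$, sum the vector over the members of $\mathcal J$ from the bottom up. To apply $Q$, reverse the process.

For $Q'SQ$ we use (2.1). Each inner product with $\delta_e$ is found in constant time from the endpoints of the intervals. For each edge, descend through the scheme to find the at most $4h$ members with $a_e$ or $b_e$ inside. This produces $O(nh^2)$ terms involving two wavelets. A clade meets at most two blocks that it does not contain, so (3.2) gives $O(nh)$ terms involving a wavelet and a scaling vector. Terms with equal indices are merged by bucket sorting.

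It remains to treat pairs of scaling vectors. We have $\langle\chi_B,\delta_e\rangle=\sqrt{|B|}\,\theta_e(B)$, where $\theta_e(B):=|B\cap L(e)|/|B|$. The function $\theta_e$ is constant on each of at most three runs of consecutive blocks, and vanishes elsewhere. So $\ell(e)\theta_e\theta_e'$ is a sum of at most nine constant rectangles. Record their corners in a difference table of size $O(|\mathcal B|^2)=O(n)$, take prefix sums in both directions, and rescale. This takes $O(n)$ operations in total. ∎

## 4. Limits to the sparsification of covariance matrices

We now prove part 2 of Theorem 1.2, with explicit constants. Here $T$ is again any planted tree.

**Theorem 4.1.** Every real orthogonal matrix $Q$ satisfies
$$N(T,Q)\ge\Lambda(T)-n\,(10\lg h+17).$$

Fix $Q$ and write $N=N(T,Q)$. Let $\deg(j):=\#\{k:k\sim j\}$, so that $N=\sum_j\deg(j)$. We first show that a column with few interactions is active on few edges.

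**Lemma 4.2.** The support of $q_j$ has at most $\deg(j)$ leaves, and $j$ is active on at most $2\deg(j)$ edges.

*Proof.* Let $\mathcal F$ be the family of clades of the edges on which $j$ is active. If $L(e)\in\mathcal F$, then $\delta_e=\sum_{k\in A_e}\langle q_k,\delta_e\rangle q_k$ lies in the span of $\{q_k:k\sim j\}$. So the indicators of the members of $\mathcal F$ span a space of dimension at most $\deg(j)$. The support of $q_j$ corresponds to the singletons in $\mathcal F$, whose indicators are independent. This proves the first claim.

Call $F\in\mathcal F$ *free* if it contains a leaf that lies in no smaller member of $\mathcal F$. The indicators of the free members are independent. Indeed, given a non-trivial linear combination, choose a maximal $F$ with non-zero coefficient and evaluate at such a leaf of $F$; the result is that coefficient. Hence at most $\deg(j)$ members are free.

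Under inclusion, $\mathcal F$ is a forest. Its childless members are free. A member that is not free is the union of its children, so it has at least two. A forest has fewer nodes with two or more children than childless nodes. Hence $|\mathcal F|\le2\deg(j)$. ∎

Put $K:=h^2$. Call a column $j$ *narrow* if $\deg(j)\le K$, and *wide* otherwise. For a leaf $x$, let $d(x)$ be the number of wide columns that do not vanish at $x$. The next lemma says that a large clade can be expanded in few columns only if its typical leaf meets many wide columns.

**Lemma 4.3.** For every edge $e$,
$$\sum_{x\in L(e)}2^{-d(x)}\le K^2\,|A_e|.$$

*Proof.* Join two distinct leaves if some narrow column is non-zero at both. If a narrow column $j$ is non-zero at $x$, then all the columns that are non-zero at $x$ interact with $j$, so there are at most $K$ of them. By Lemma 4.2, each narrow column is supported on at most $K$ leaves. The graph therefore has maximum degree at most $K(K-1)$, and we may fix a proper coloring of it with $K^2$ colors.

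For $x\in L(e)$ we have
$$1=\delta_e(x)=\sum_{j\in A_e}\langle q_j,\delta_e\rangle\,q_j(x).$$
Choose $j(x)\in A_e$ whose term is positive. Group the leaves of $L(e)$ according to their color and the value of $j(x)$. There are at most $K^2|A_e|$ groups.

Let $x\ne y$ belong to the same group, and let $j=j(x)=j(y)$. Then $q_j(x)q_j(y)>0$. The rows of $Q$ are orthogonal, so some column $k$ has $q_k(x)q_k(y)<0$. Since $x$ and $y$ have the same color, $k$ is wide.

Now give each wide column $k$ an independent uniform sign $\varepsilon_k$. Let $G_x$ be the event that $\varepsilon_k$ is the sign of $q_k(x)$ for every wide $k$ with $q_k(x)\ne0$. It has probability $2^{-d(x)}$. By the previous paragraph, the events $G_x$ within one group are disjoint. So each group contributes at most $1$ to the sum. ∎

*Proof of Theorem 4.1.* Since $\lg m(x)\le h+1$, we have $\Lambda(T)\le3nh$. We may thus assume $N\le3nh$. There are then at most $N/K\le3n/h$ wide columns.

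Summing Lemma 4.3 over all edges and using Lemma 4.2 gives
$$\sum_{x\in L}\operatorname{depth}(x)\,2^{-d(x)}\le K^2\sum_e|A_e|\le2K^2N.$$
The columns active on the root edge all interact with each other, so there are at most $\sqrt N$ of them. Lemma 4.3 for that edge, together with $N\ge n$, gives
$$\sqrt n\sum_{x\in L}2^{-d(x)}\le K^2\sqrt{nN}\le K^2N.$$
Adding the two inequalities yields
$$\sum_{x\in L}m(x)\,2^{-d(x)}\le3K^2N\le9nh^5.$$

Let $d^*(x):=\min\{d(x),\lg m(x)\}$. Then $m(x)2^{-d^*(x)}\le1+m(x)2^{-d(x)}$, so Jensen's inequality gives
$$\frac1n\sum_{x\in L}\big(\lg m(x)-d^*(x)\big)\le\lg(1+9h^5)\le5\lg h+4. \tag{4.1}$$

We next count interactions between narrow and wide columns. A narrow column $j$ interacts with at least $d(x)$ wide columns, for every $x$ in its support. Since $\sum_xq_j(x)^2=1$, it interacts with at least $\sum_xq_j(x)^2d^*(x)$ of them.

Let $w(x):=\sum_{k\text{ wide}}q_k(x)^2$. The sum $\sum_xw(x)$ is the number of wide columns, so it is at most $3n/h$. Each narrow–wide pair counts twice in $N$, and the rows of $Q$ are unit vectors. Therefore
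$$N\ge2\sum_{j\text{ narrow}}\sum_{x\in L}q_j(x)^2d^*(x)=2\sum_{x\in L}\big(1-w(x)\big)d^*(x)\ge2\sum_{x\in L}d^*(x)-2(h+1)\frac{3n}h.$$
The subtracted term is at most $9n$, and (4.1) finishes the proof. ∎

Theorems 3.1 and 4.1, together with Lemma 2.2, prove Theorem 1.2. The lower bound also survives a limited dependence of the basis on $S$.

**Corollary 4.4.** Fix $T$ and a countable family $\mathcal Q$ of real orthogonal matrices, for instance all those with algebraic entries. For almost every choice of positive branch lengths, every $Q\in\mathcal Q$ leaves at least $\Lambda(T)-n(10\lg h+17)$ non-zero entries in $Q'SQ$.

*Proof.* A countable union of hyperplanes has Lebesgue measure zero. ∎

## 5. Optimal sparsification for particular topologies

The inequality $m(x)\ge\sqrt n$ and the concavity of the logarithm give
$$n\lg n\le\Lambda(T)\le2n\lg\Big(\sqrt n+\frac{\mathrm{EPL}(T)}n\Big).$$
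Theorem 1.2 therefore has the following consequence.

**Corollary 5.1.** Fix $c\ge0$. If $\mathrm{EPL}(T)\le n^{3/2}(\lg n)^c$, then $N^*(T)=n\lg n+O(n\lg\lg n)$, with a constant depending only on $c$.

### 5.1. Maximally balanced trees

In a perfect ORB-tree, every leaf has depth $1+\lg n$. Proposition 2.5 gives $N(T,\Phi)=2n\lg n-n+2$, whereas Corollary 5.1 gives $N^*(T)\sim n\lg n$. So even on this topology, $\Phi$ leaves asymptotically twice as many entries as necessary.

### 5.2. Maximally imbalanced trees

The leaves of the binary caterpillar have depths $2,3,\dots,n-1,n,n$. Proposition 2.5 gives $N(T,\Phi)=n^2$, so $\Phi$ produces no zeros at all for generic branch lengths. On the other hand,
$$\Lambda(T)\ge2\lg n!=2n\lg n-O(n).$$
Since $\Lambda\le2n\lg(2n)$ for every tree, this example and Corollary 5.1 identify both extremes.

**Corollary 5.2.** Over all planted trees with $n$ leaves, or over all ORB-trees with $n$ leaves,
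$$\min_TN^*(T)=n\lg n+O(n\lg\lg n),\qquad\max_TN^*(T)=2n\lg n+O(n\lg\lg n).$$

### 5.3. Large random trees

Fix $k\ge2$, and let $n\equiv1\pmod{k-1}$. Choose uniformly an ordered tree with $n$ leaves in which every internal node has $k$ children, and attach a root edge to obtain $\mathbb T$. The case $k=2$ is the model of [7], and the general case is that of [13]. For $k=2$, it is known that $\mathbb E\,\mathrm{IPL}(\mathbb T)\sim\sqrt\pi\,n^{3/2}$ (see [7, Section 3.3]). Proposition 2.5 then gives $\mathbb E\,N(\mathbb T,\Phi)\sim2\sqrt\pi\,n^{3/2}$.

**Corollary 5.3.** There are constants $c_k,C_k>0$ such that, with probability at least $1-C_ke^{-c_k\lg^2n}$,
$$N^*(\mathbb T)=n\lg n+O(n\lg\lg n).$$

*Proof.* Without its root edge, $\mathbb T$ is a Galton–Watson tree conditioned on its number of nodes $M\le2n$. The offspring number is $k$ with probability $1/k$, and $0$ otherwise.

Addario-Berry, Devroye and Janson [1] proved the following for every offspring law with mean one and finite positive variance: the conditioned tree with $M$ nodes has height at least $t$ with probability at most $C'e^{-c't^2/M}$, where $c',C'>0$ depend only on the law. Take $t=\sqrt n\lg n$. Outside an event of the stated probability, $\mathrm{EPL}(\mathbb T)\le n(t+1)\le n^{3/2}\lg^2n$, and Corollary 5.1 applies. ∎

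### 5.4. The microbial Tree of Life

The 97% Greengenes phylogeny has $99{,}322$ leaves. The guarantee reported for it in [7] is that at most $0.11\%$ of the entries of $\Phi'S\Phi$ are non-zero. Proposition 2.6 lowers this to less than $0.037\%$, using only the number of leaves. We have not optimized the error term of Theorem 3.1, and we claim no numerical gain from that theorem at this size.

The gain in sparsity has a price. Each wavelet of $\Phi$ corresponds to one split of the phylogeny, which is what makes the diversity metric of [7] interpretable. The wavelets constructed here generally lack that correspondence, so they are better suited to storing $S$ and computing with it.

We do not know whether the error $O(n\lg\lg n)$ in Theorem 1.2 can be reduced to $O(n)$ for all trees.

## Appendix. Orthonormality of the basis of a splitting scheme

The scaling vectors have norm one and disjoint supports. Each wavelet sums to zero, and
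$$\|\psi_J\|_2^2=\frac{|J_0||J_1|}{|J|}\Big(\frac1{|J_0|}+\frac1{|J_1|}\Big)=1.$$
Every scaling vector is constant on $J$, and hence orthogonal to $\psi_J$. The same holds for every other wavelet $\psi_H$ with $|H|\ge|J|$, because $J$ is either disjoint from $H$ or contained in one of its parts. A block $B$ is split $|B|-1$ times, so there are $n$ vectors in all.
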